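# A Contraction Approach to the OSNR Nash Game with Capacity Constraint in Optical Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Pan and Pavel on existence and uniqueness of the Nash equilibrium (NE) in the single-link optical signal-to-noise ratio (OSNR) game with capacity constraint. The equilibria are the fixed points of an explicit map, and one inequality shows that this map is a contraction. Of the three original parameter conditions, either the first or the second is enough by itself. Uniqueness holds among all equilibria, including those with inactive channels. The original assumption that zero power is not optimal is used only to show that the NE is inner, and only at the NE itself.**

***Index Terms*—OSNR, capacity constraint, Nash equilibrium, contraction mapping.**

## I. INTRODUCTION

Noncooperative games are a standard model for power control in networks whose users act independently, [1], [2]. Such a model predicts an operating point when it has exactly one Nash equilibrium (NE). The usual way to establish this goes back to Rosen, [3]. Existence comes from a topological fixed-point theorem, and uniqueness from a definiteness property of the Jacobian of the players' marginal costs.

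For optical networks, Pavel, [4], introduced a game in which each channel trades its optical signal-to-noise ratio (OSNR) against a linear price. Its first-order conditions reduce to a linear system. Pan and Pavel, [5], [6], added a barrier term that keeps the total power below the link capacity, which makes these conditions nonlinear. Their main result, [6, Theorem 1], gives conditions for a unique inner NE.

Their proof, the only one known to us, takes the usual route. For existence, it truncates the feasible set, applies an existence theorem for convex games, and removes the truncation. For uniqueness, it integrates the Jacobian in closed form between two equilibria and splits the result into four matrices. Three of these are then shown to be diagonally dominant by rows and by columns.

Here we replace both arguments by one contraction estimate. Beyond one-variable calculus, the only result used is Banach's contraction principle. The proof also needs fewer hypotheses, and it supplies an algorithm.

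The ingredients have precedents. Solving a player's optimality condition with the *total* action held fixed is the replacement-function idea of aggregative games, [7], [8]. The formula obtained in this way extends the update rule of [4] (see also [9, eq. (7)]). Averaging an update with the current point is the relaxation that [6] applies to best responses. Measuring a change of powers by the larger of its total increase and its total decrease comes from the analysis of iterative water-filling by Yu, Ginis and Cioffi, [2]. Our contribution is to combine these, and to observe that in this norm the averaging absorbs the effect of the barrier.

Section II recalls the link model, and Section III states the game and the theorem. Section IV discusses the hypotheses. Sections V and VI give the algorithm and an example, and Section VII concludes. The proofs are in the Appendix. That of the main theorem does not depend on Sections IV–VI.

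## II. BACKGROUND: LINK OSNR MODEL

We use the model of [4], [6]. A link carries channels $i\in\mathcal M=\{1,\dots,m\}$ with input powers $\mathbf p=[p_1,\dots,p_m]^T\in\mathbb R^m_+$. Write $\mathbf p_{-i}$ for the powers of the channels other than $i$, and let $\bar p=\sum_jp_j$ and $\bar p_{-i}=\bar p-p_i$. Channel $i$ has OSNR

$$\gamma_i=\frac{p_i}{X_{-i}+\Gamma_{ii}p_i},\qquad X_{-i}=n_{0,i}+\sum_{j\ne i}\Gamma_{ij}p_j. \tag{1}$$

Here $n_{0,i}>0$ is the input noise power, and the coefficients $\Gamma_{ij}\ge0$ describe the accumulated amplifier noise. Throughout, $x^+=\max\{x,0\}$.

## III. EXTENDED OSNR NASH GAME

### A. Game Formulation with Capacity Constraint

Given a capacity $P_0>0$, a vector $\mathbf p\in\mathbb R^m_+$ is *feasible* if $\bar p\le P_0$. The cost of channel $i$ is

$$J_i(\mathbf p_{-i},p_i)=\alpha_ip_i+\frac1{P_0-\bar p}-\beta_i\ln\Big(1+\lambda_i\frac{p_i}{X_{-i}}\Big), \tag{2}$$

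where $\alpha_i,\beta_i,\lambda_i>0$, and $J_i=+\infty$ if $\bar p=P_0$. A feasible $\mathbf p$ is an *NE* if each $p_i$ minimizes $J_i(\mathbf p_{-i},\cdot)$ over $[0,P_0-\bar p_{-i}]$. A vector is *inner* if $\bar p<P_0$ and every $p_i>0$.

Pan and Pavel make the following assumption for each channel $i$ and each $\mathbf p_{-i}$.

**(A.i.1)** Zero power does not minimize $J_i(\mathbf p_{-i},\cdot)$.

Their theorem states that there is then a unique inner NE, provided that for all $i\in\mathcal M$,

$$\lambda_i>(m-1)\Gamma_{ij},\quad j\ne i, \tag{3}$$

$$\beta_{\min}\le\beta_i<\beta_{\min}\Big/\sum_{j\ne i}\frac{\Gamma_{ji}}{\lambda_j}, \tag{4}$$

$$\alpha_{\max}\sqrt{\beta_i\sum_{j\ne i}\frac{\Gamma_{ji}}{\lambda_j\beta_j}}<\alpha_i\le\alpha_{\max}, \tag{5}$$

with $\beta_{\min}=\min_j\beta_j$ and $\alpha_{\max}=\max_j\alpha_j$.

### B. Existence and Uniqueness of NE Solution

We need only the condition

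$$\kappa:=\max_{j\in\mathcal M}\sum_{i\ne j}\frac{\Gamma_{ij}}{\lambda_i}<1. \tag{6}$$

It follows from (3), which makes each of the $m-1$ terms smaller than $1/(m-1)$. It also follows from (4), by comparing the two outer expressions there. The next result therefore contains [6, Theorem 1].

**Theorem 1:** If (6) holds, the game (2) has exactly one NE, $\mathbf p^*$, and $\bar p^*<P_0$. If in addition (A.i.1) holds for each $i$, even just at $\mathbf p_{-i}=\mathbf p^*_{-i}$, then $\mathbf p^*$ is inner.

*Proof:* See part 1 of the Appendix.

*Remark 1:* The proof solves $\partial J_i/\partial p_i=0$ for $p_i$ with $\bar p$ held fixed. The solution is

$$r_i(\mathbf p)=b_i(\bar p)-\frac{X_{-i}}{\lambda_i},\qquad\text{where}\quad b_i(s)=\frac{\beta_iy^2}{1+\alpha_iy^2},\quad y=(P_0-s)^+. \tag{7}$$

Unlike the cost, this formula is defined and regular on all of $\mathbb R^m_+$. Averaging its positive part with the current power gives the map $\mathbf T:\mathbb R^m_+\to\mathbb R^m_+$,

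$$T_i(\mathbf p)=\frac{Lp_i+r_i(\mathbf p)^+}{L+1},\qquad L=2P_0\sum_j\beta_j. \tag{8}$$

We show that $\mathbf T$ is a contraction whose fixed points are the equilibria.

## IV. DISCUSSION

### A. Parameter Conditions

Condition (6) places no restriction on the prices $\alpha_i$ or the preferences $\beta_i$. It cannot be relaxed to $\kappa\le1$. To see this, take $m=2$, $P_0=2$, $\beta_i=4$ and $\alpha_i=\lambda_i=n_{0,i}=\Gamma_{12}=\Gamma_{21}=1$, so that $\kappa=1$. Whenever $p_1+p_2=1$, we have $\partial J_i/\partial p_i=1+1-4/2=0$ for both channels. Since $J_i$ is convex in $p_i$, this whole segment consists of equilibria.

### B. Inner NE Solutions

It matters that Theorem 1 uses (A.i.1) at only one point. At $p_i=0$,

$$\frac{\partial J_i}{\partial p_i}\ge\alpha_i+\frac1{(P_0-\bar p_{-i})^2}-\frac{\beta_i\lambda_i}{n_{0,i}},$$

which is positive when the other channels nearly fill the link. Zero power is then optimal. So for $m\ge2$, (A.i.1) cannot hold literally for every feasible $\mathbf p_{-i}$.

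Our proof does not exploit this defect. The form of the assumption in Theorem 1 is the weakest possible, since by strict convexity it holds at any inner NE. The following test uses only the data of the game.

**Lemma 1:** Let $m\ge2$ and let (6) hold. Then $\mathbf p^*$ is inner if some $s\in(0,P_0)$ satisfies

$$\sum_jb_j(s)\le s,\qquad \lambda_ib_i(s)>n_{0,i}+s\max_{j\ne i}\Gamma_{ij},\quad\forall i\in\mathcal M. \tag{9}$$

*Proof:* See part 2 of the Appendix.

## V. ITERATIVE ALGORITHM AND CONVERGENCE

*Algorithm 1:* Choose any inner $\mathbf p(0)$ and set $\mathbf p(k+1)=\mathbf T(\mathbf p(k))$.

By (1), $X_{-i}=(1/\gamma_i-\Gamma_{ii})p_i$ when $p_i>0$. Hence, once the constants are known, each channel needs to measure only its own OSNR and the total power.

**Corollary 1:** If (6) holds, every iterate of Algorithm 1 is inner, and $\mathbf p(k)$ converges to $\mathbf p^*$ geometrically, with ratio at most $(L+\kappa)/(L+1)$.

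*Proof:* See part 3 of the Appendix.

*Remark 2:* The corollary holds for any number of channels. For best-response updates, [6] treats global convergence when $m=2$, and local convergence for larger $m$ under an extra condition. Global convergence of a gradient algorithm for this game was studied earlier in [10].

## VI. NUMERICAL EXAMPLE

The two-channel link of [6, Section VI] has $P_0=1.5$ mW, $\alpha_i=0.01$, $\beta=[1,3]$, $\lambda_i=1$, $\Gamma_{12}=1.2296\times10^{-4}$ and $\Gamma_{21}=1.2418\times10^{-4}$. Thus $\kappa=1.2418\times10^{-4}$ and $L=12$, so the ratio in Corollary 1 is below $0.924$.

At $s=1$ we have $b_1(s)=100/401$ and $b_2(s)=300/401$. Hence (9) holds, and the unique NE is inner, whenever both input noise powers are at most $0.24$ mW. In particular, all hypotheses of Theorem 1 can be met together.

## VII. CONCLUSIONS

Existence and uniqueness of the NE in the single-link OSNR game with capacity constraint follow from one contraction estimate. The estimate requires only condition (6), which is weaker than the conditions of [6]. Under the same condition, it gives an explicit algorithm that converges from any inner starting point without violating the capacity constraint. Multi-link networks, where a channel meets several barriers, are not covered by this argument.

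## APPENDIX

### 1) Proof of Theorem 1

Let $r_i$, $b_i$, $L$ and $\mathbf T$ be as in (7) and (8).

*Step 1: The equilibria are the fixed points of $\mathbf T$.* A vector $\mathbf p\in\mathbb R^m_+$ is fixed exactly when $p_i=r_i(\mathbf p)^+$ for all $i$.

Every fixed point has $\bar p<P_0$, because $\bar p\ge P_0$ would make all $r_i(\mathbf p)$ negative and force $\mathbf p=\mathbf 0$. Every NE also has $\bar p<P_0$, because at $\bar p=P_0$ a channel with $p_i>0$ could make its cost finite by switching off.

For $\bar p<P_0$,

$$\frac{\partial J_i}{\partial p_i}=\alpha_i+\frac1{(P_0-\bar p)^2}-\frac{\beta_i}{p_i+X_{-i}/\lambda_i}=\frac{\beta_i}{b_i(\bar p)}-\frac{\beta_i}{p_i+X_{-i}/\lambda_i}.$$

The middle expression increases with $p_i$, so $J_i$ is strictly convex in $p_i$. The last expression has the sign of $p_i-r_i(\mathbf p)$. Thus $p_i$ is optimal if and only if $p_i=r_i(\mathbf p)$ or $p_i=0>r_i(\mathbf p)$, that is, if and only if $p_i=r_i(\mathbf p)^+$.

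*Step 2: $\mathbf T$ is a contraction.* Use the norm

$$\|\mathbf z\|=\frac12\Big(\sum_i|z_i|+\Big|\sum_iz_i\Big|\Big)=\max\Big\{\sum_iz_i^+,\ \sum_i(-z_i)^+\Big\}.$$

For $\mathbf p,\mathbf q\in\mathbb R^m_+$, put $u=\sum_i(p_i-q_i)^+$ and $v=\sum_i(q_i-p_i)^+$. Then $\|\mathbf p-\mathbf q\|=\max\{u,v\}$ and $\bar q-\bar p=v-u$.

For $s\ge0$ we have $b_i'(s)=-2\beta_iy/(1+\alpha_iy^2)^2\in[-2P_0\beta_i,0]$. Therefore

$$r_i(\mathbf p)-r_i(\mathbf q)\le2P_0\beta_i(v-u)^++\sum_{j\ne i}\frac{\Gamma_{ij}}{\lambda_i}(q_j-p_j)^+=:c_i.$$

As $c_i\ge0$, it also bounds $r_i(\mathbf p)^+-r_i(\mathbf q)^+$. Hence $(L+1)\big(T_i(\mathbf p)-T_i(\mathbf q)\big)^+\le L(p_i-q_i)^++c_i$. Summing over $i$ gives

$$\begin{aligned}(L+1)\sum_i\big(T_i(\mathbf p)-T_i(\mathbf q)\big)^+&\le Lu+L(v-u)^++\kappa v\\&=L\max\{u,v\}+\kappa v\ \le\ (L+\kappa)\|\mathbf p-\mathbf q\|.\end{aligned}$$

The same bound holds with $\mathbf p$ and $\mathbf q$ exchanged, so

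$$\|\mathbf T(\mathbf p)-\mathbf T(\mathbf q)\|\le\frac{L+\kappa}{L+1}\,\|\mathbf p-\mathbf q\|. \tag{A.1}$$

Banach's principle, [11], says that a self-map of a nonempty complete metric space with Lipschitz constant below one has exactly one fixed point. Since $\kappa<1$, it applies to $\mathbf T$ on $\mathbb R^m_+$. By Step 1, the game has exactly one NE $\mathbf p^*$, and $\bar p^*<P_0$. Finally, (A.i.1) at $\mathbf p^*_{-i}$ excludes $p_i^*=0$. ■

### 2) Proof of Lemma 1

Each $b_j$ is nonincreasing, and $p_j^*=r_j(\mathbf p^*)^+\le b_j(\bar p^*)$. If $\bar p^*>s$, summing would give $\bar p^*\le\sum_jb_j(s)\le s$, a contradiction. Hence $\bar p^*\le s$, and by (9),

$$p_i^*\ge r_i(\mathbf p^*)\ge b_i(s)-\frac{n_{0,i}+s\max_{j\ne i}\Gamma_{ij}}{\lambda_i}>0.\qquad\blacksquare$$

### 3) Proof of Corollary 1

Convergence and its rate follow from (A.1) with $\mathbf q=\mathbf p^*$. If $\mathbf p$ is inner, then $T_i(\mathbf p)\ge Lp_i/(L+1)>0$. Moreover,

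$$\sum_ir_i(\mathbf p)^+\le\sum_i\beta_i(P_0-\bar p)^2\le L(P_0-\bar p),$$

so $\sum_iT_i(\mathbf p)\le LP_0/(L+1)<P_0$. Thus $\mathbf T(\mathbf p)$ is inner. ■
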